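\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Convergence and Complexity of a Steepest Gradient Method with Nonmonotone Adaptive Step-sizes for Quasiconvex Minimax and Multi-Objective Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a safeguarded form of the line-search-free method of Anh and Thang for minimizing the maximum of finitely many continuously differentiable functions. Every accumulation point is shown to be stationary, with no Lipschitz assumption. For quasiconvex components we find the exact smoothness under which all bounded runs converge: the modulus of continuity of the gradients must satisfy the Dini condition. For pseudoconvex components, continuity of the gradients suffices. When the components are quasiconvex with Lipschitz gradients, all but $O(\tau^{-7/5})$ iterates are $\tau$-stationary, whatever the dimension and the number of components. This improves the usual bound $O(\tau^{-2})$, and a matching example shows that the exponent $7/5$ is exact for the method. The convergence results and the upper bound are applied to multiobjective optimization.
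\end{abstract}

\section{Introduction}

The finite minimax problem (MP) asks for a minimizer of $G=\max\{g_1,\dots,g_m\}$, where the components $g_i$ are smooth but need not be convex. Through Tchebycheff scalarization it is also a standard route to multiobjective optimization. Its classical first-order algorithm is Pshenichny's linearization method \cite{PD}, which belongs to the family now called prox-linear. For nonconvex components with Lipschitz gradients, methods of this family produce a search direction of norm below $\tau$ within $O(\tau^{-2})$ iterations \cite{DP}. Convergence of the whole sequence is known for closely related methods when the data are tame \cite{BP16} or convex \cite{BCP}. In the convex case, Matsuda and Yamashita \cite{MY} recently obtained it without line search, assuming locally Lipschitz gradients.

Anh and Thang \cite{AT} replaced the line search in Pshenichny's method by a nonmonotone adaptive step-size. They assume a bounded initial level set on which the gradients are Lipschitz. Their main results \cite[Theorems 3.5--3.7 and 4.6]{AT} say that accumulation points are stationary, that they exist for quasiconvex components, and that they are global minimizers for pseudoconvex components. Their proof of the quasiconvex case also concludes that the whole sequence converges. No rate is given.

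That proof treats the negative search direction as a subgradient of $G$ at the current point, which it need not be. For $G(\theta)=\max\{\theta,-\theta\}$ and small $\theta>0$, the direction is $-\theta$, while the only subgradient is $1$. The difficulty is specific to minimax problems. The quasi-Fej\'er arguments for a single quasiconvex function \cite{KM} and for quasiconvex multiobjective descent \cite{BLM} use the fact that every objective decreases. Here only the maximum decreases. A component lying below the limiting value of $G$ can enter the direction and push the iterates away from the solutions.

We determine when this effect can be controlled, and how fast the method then is. We keep the subproblem and the step-size update of \cite{AT}, and make two changes to the acceptance of a step, explained in Section \ref{sec:alg}. The results are the following.
\begin{itemize}
\item For arbitrary $C^1$ components, every accumulation point is stationary (Theorem \ref{thm:nonconvex}).
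\item For quasiconvex components whose gradients have a modulus of continuity $\omega$ with $\int_0^1\omega(r)\,dr/r<\infty$, the whole sequence converges as soon as (MP) has a solution. Level sets may be unbounded (Theorem \ref{thm:quasi}). For \emph{every} modulus with divergent integral, convergence fails for some pair of functions of two variables (Theorem \ref{thm:dini}).
\item For pseudoconvex $C^1$ components, any run with an accumulation point converges to a global minimizer (Theorem \ref{thm:pseudo}).
\item For quasiconvex components with Lipschitz gradients, the worst-case number of iterations is $\Theta(\tau^{-7/5})$ (Theorems \ref{thm:rate} and \ref{thm:lower}). The constant in the upper bound involves the distance to a solution, but neither $n$ nor $m$. We know of no earlier bound with exponent below $2$ for this class of minimax problems.
\end{itemize}

Several tools are borrowed. Besides quasi-Fej\'er monotonicity, we use the summation over function values and the trapping argument familiar from \L ojasiewicz-type proofs \cite{AMA}, although no \L ojasiewicz inequality is assumed. Bounding a gap in function value by the distance to a supporting hyperplane is an idea of Nesterov \cite[Section 3.2]{Nes}. Our Lemma \ref{lem:gap} is a refinement of it for smooth quasiconvex functions, valid at comparison points that are not critical. Counterexamples built from nested convex sets are in the spirit of Bolte and Pauwels \cite{BP22}.

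Section 2 fixes the notation and proves two inequalities for quasiconvex functions. Section 3 states the algorithm and establishes its convergence and complexity. Section 4 treats the multiobjective problem. Section 5 constructs the examples that show sharpness, and Section 6 concludes.

\section{Preliminaries}
\subsection{Notations}

We write $s_+=\max\{s,0\}$, and $B(z,r)$ for the closed Euclidean ball. A function $f:\R^n\to\R$ is \emph{quasiconvex} if its sublevel sets are convex. For $f\in C^1$ this implies
\begin{equation}\label{eq:qc}
f(\xi)\le f(\theta)\ \Longrightarrow\ \ip{\nabla f(\theta)}{\xi-\theta}\le0 .
\end{equation}
A $C^1$ function is \emph{pseudoconvex} if $f(\xi)<f(\theta)$ implies $\ip{\nabla f(\theta)}{\xi-\theta}<0$. Pseudoconvex functions are quasiconvex \cite{Man}.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The gradient $\nabla f$ \emph{has modulus $\omega$} on a set if $\|\nabla f(\theta)-\nabla f(\xi)\|\le\omega(\|\theta-\xi\|)$ on that set. We call $\omega$ a \emph{Dini modulus} if $\int_0^1\omega(r)\,dr/r<\infty$. All H\"older moduli are Dini. A modulus equal to $(\log(1/r))^{-a}$ near $0$ is Dini exactly when $a>1$.

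With $\omega$ we associate
\[
\psi(s)=\inf_{\rho>0}\Big\{\frac s\rho+\omega(\rho)\Big\},\qquad \Psi(s)=\int_0^s\frac{\psi(t)}t\,dt .
\]
The function $\psi$ is concave and nondecreasing with $\psi(0)=0$, so $\psi(s)/s$ is nonincreasing. Since $\psi(s)\le\sqrt s+\omega(\sqrt s)$, for a Dini modulus $\Psi$ is finite and $\Psi(s)\to0$ as $s\to0$. For $\omega(r)=Lr$ we have $\Psi(s)=4\sqrt{Ls}$.

\subsection{Basic Results}

The first lemma bounds the inner product in \eqref{eq:qc} when the function values are in the wrong order.

\begin{lemma}\label{lem:defect}
Let $f\in C^1(\R^n)$ be quasiconvex, let $z\in\R^n$, and put $b=b(\theta)=(f(z)-f(\theta))_+$.
\begin{itemize}
\item[(i)] If $\nabla f$ has modulus $\omega$ on the segment $[\theta,z]$, then $\ip{\nabla f(\theta)}{z-\theta}\le b+\|\theta-z\|\,\psi(b)$.
\item[(ii)] If $f$ is pseudoconvex, then $\ip{\nabla f(\theta)}{z-\theta}\le4b$ for all $\theta$ near $z$.
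\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:qc} we may assume $b>0$.

(i) Let $d=\|\theta-z\|$, $\rho>0$ and $h=\min\{\rho,d\}$. Quasiconvexity gives $f(\theta+\frac hd(z-\theta))\le f(\theta)+b$, so
\[
\frac hd\ip{\nabla f(\theta)}{z-\theta}\le b+h\,\omega(h).
\]
Since $d/h\le1+d/\rho$, the inner product is at most $b+d\,(b/\rho+\omega(\rho))$. Take the infimum over $\rho$.

(ii) As $b>0$, the point $z$ does not minimize $f$, so $\nabla f(z)\ne0$. Let $v=\nabla f(z)/\|\nabla f(z)\|^2$. On some ball around $z$ we have $\frac12\le\ip{\nabla f}{v}\le2$. For $\theta$ near $z$ this ball contains $\theta$ and $z-2bv$, and then $f(z-2bv)\le f(z)-b=f(\theta)$. By \eqref{eq:qc}, $\ip{\nabla f(\theta)}{z-\theta}\le2b\ip{\nabla f(\theta)}{v}\le4b$.
\end{proof}

The second lemma replaces the gradient inequality of convex analysis. Its right-hand side does not involve $\nabla f(z)$. This matters because a minimizer of $G$ is usually not a critical point of the components.

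\begin{lemma}\label{lem:gap}
Let $f\in C^1(\R^n)$ be quasiconvex, with $\nabla f$ Lipschitz with constant $L>0$ on $B(z,7D)$. Let $\theta\in B(z,D)$ satisfy $f(\theta)\ge f(z)$ and $\nabla f(\theta)\ne0$. Put $q=\ip{\nabla f(\theta)}{\theta-z}$ and $r=q/\|\nabla f(\theta)\|$. Then
\[
f(\theta)-f(z)\le q+3\sqrt{LDqr}+21L\sqrt D\,r^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $A=\|\nabla f(\theta)\|$, $\nu=\nabla f(\theta)/A$ and $a=\ip{\nabla f(z)}{\nu}$. By \eqref{eq:qc}, $0\le r\le D$. By \eqref{eq:qc} and continuity, $f\ge f(\theta)$ on the hyperplane $\Pi=\{\xi:\ip{\nu}{\xi-\theta}=0\}$. Since $z+r\nu\in\Pi$,
\begin{equation}\label{eq:gap1}
f(\theta)-f(z)\le ra+\tfrac12Lr^2 .
\end{equation}
We may therefore assume $r>0$. Let $E=(\sqrt A+8\sqrt{Lr})^2$. It suffices to prove
\begin{equation}\label{eq:gap2}
a\le A+\tfrac52\sqrt{LDE},
\end{equation}
because \eqref{eq:gap1}, \eqref{eq:gap2}, $q=Ar$ and $r^2\le\sqrt D\,r^{3/2}$ give the lemma. If $E\ge LD$, then \eqref{eq:gap2} follows from $a\le A+LD$. Assume $E<LD$.

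Let $y_j=z+2^{-j}(\theta-z)$ and $a_j=\ip{\nabla f(y_j)}{\nu}_+$. Then $a_0=A$, $a_j\le A+LD\le2LD$ and $f(y_j)\le f(\theta)$. Take $r<h\le3D$. The point $y_{j+1}+h\nu$ is the midpoint of $z$ and $y_j+2h\nu$, so
\[
f(y_{j+1}+h\nu)\le f(\theta)+2ha_j+2Lh^2 .
\]
On the other hand, $y_{j+1}+r'\nu\in\Pi$ for some $r'\in[0,r]$. If $a_{j+1}>0$, integration in the direction $\nu$ gives
\[
f(y_{j+1}+h\nu)\ge f(\theta)+(h-r)a_{j+1}-\tfrac12Lh^2 .
\]
In all cases, therefore, $(h-r)a_{j+1}\le2ha_j+\frac52Lh^2$.

Put $c=\frac52Lr$ and choose $h=r+r\sqrt{1+2a_j/c}$. This is at most $(1+\sqrt{2.6})D<3D$. The last inequality becomes $a_{j+1}\le(\sqrt{2a_j+c}+\sqrt c)^2$, whence $\sqrt{a_{j+1}}\le\sqrt{2a_j}+\sqrt{10Lr}$. As $8+\sqrt{10}\le8\sqrt2$, we get
\[
\sqrt{a_{j+1}}+8\sqrt{Lr}\le\sqrt2\,\big(\sqrt{a_j}+8\sqrt{Lr}\big).
\]
Thus $a_j\le2^jE$, and $a\le2^jE+2^{-j}LD$ for all $j\ge0$. The choice of $j$ with $\frac12<2^j\sqrt{E/(LD)}\le1$ yields \eqref{eq:gap2}.
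\end{proof}

\section{A Steepest Gradient Algorithm with Nonmonotone Adaptive Step-sizes for Problem (MP)}
\subsection{Minimax problem}

Throughout, $g_1,\dots,g_m\in C^1(\R^n)$, and the problem is
\begin{equation}\label{MP}\tag{MP}
\min_{\theta\in\R^n}\ G(\theta),\qquad G(\theta)=\max_{1\le i\le m}g_i(\theta).
\end{equation}
A point $\theta$ is \emph{stationary} if $0$ lies in the convex hull of $\{\nabla g_i(\theta):g_i(\theta)=G(\theta)\}$. For a starting point $\theta^0$, let $\Omega=\{\theta:G(\theta)\le G(\theta^0)\}$. The standing assumptions of \cite{AT} are:
\begin{itemize}
\item[(A1)] \eqref{MP} has a solution;
\item[(A2)] $\Omega$ is bounded;
\item[(A3)] the gradients $\nabla g_i$ are Lipschitz on $\Omega$.
\end{itemize}
None of them is in force here unless we say so.

\subsection{The nonmonotone adaptive steepest gradient algorithm}\label{sec:alg}

Fix $\delta\in(0,\infty]$ and let $J_\delta(\theta)=\{i:g_i(\theta)\ge G(\theta)-\delta\}$. The direction comes from
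\begin{equation}\label{SP}\tag{SP}
\min_{p,\beta}\ \beta+\tfrac12\|p\|^2\quad\text{s.t.}\quad g_i(\theta)+\ip{\nabla g_i(\theta)}{p}\le\beta,\quad i\in J_\delta(\theta).
\end{equation}
A feasible pair is the unique solution $(p(\theta),\beta(\theta))$ if and only if there are $u^i\ge0$, vanishing outside $J_\delta(\theta)$, with
\begin{equation}\label{eq:kkt}
\sum_iu^i=1,\qquad p=-\sum_iu^i\nabla g_i(\theta),\qquad u^i\big(g_i(\theta)+\ip{\nabla g_i(\theta)}{p}-\beta\big)=0 .
\end{equation}
Let $\Delta(\theta)=G(\theta)-\beta(\theta)$ be the predicted decrease. Summing the last equations in \eqref{eq:kkt} gives
\begin{equation}\label{eq:delta}
\|p\|^2=\sum_iu^i(g_i(\theta)-\beta),\qquad \Delta=\|p\|^2+\sum_iu^i(G(\theta)-g_i(\theta)).
\end{equation}
With $K(\theta)=\max_i\|\nabla g_i(\theta)\|$ we have $\|p\|\le K$ and $\|p\|^2\le\Delta\le K\|p\|$. The last bound comes from the constraint of an index attaining $G(\theta)$. By \eqref{eq:kkt}, $\theta$ is stationary if and only if $p(\theta)=0$. We call $\theta$ \emph{$\tau$-stationary} if $\|p(\theta)\|<\tau$. For $\delta=\infty$ this is the prox-gradient criterion of \cite{DP} with unit parameter. A subscript $k$ denotes the value at $\theta^k$.

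\begin{algorithm}[ht]
\caption{Safeguarded nonmonotone adaptive step-sizes for \eqref{MP}}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta^0$, $\varepsilon\in(0,\frac12)$, $\sigma\in(0,1)$ and $\eta_k\ge0$ with $\overline\alpha:=1+\sum_k\eta_k<\infty$. Set $\alpha_0=1$, $s_0=0$.
\For{$k=0,1,2,\dots$}
\State Solve \eqref{SP} at $\theta^k$. Stop if $p_k=0$.
\If{$G(\theta^k+\alpha_kp_k)\le G(\theta^k)-\varepsilon\alpha_k\Delta_k$}
\State $\theta^{k+1}=\theta^k+\alpha_kp_k$,\quad $\alpha_{k+1}=\alpha_k+\eta_k\sigma^{s_k}$,\quad $s_{k+1}=s_k$.
\Else
\State $\theta^{k+1}=\theta^k$,\quad $\alpha_{k+1}=\sigma\alpha_k$,\quad $s_{k+1}=s_k+1$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{AT}, each iteration evaluates $G$ at a single trial point. There are two differences. First, the test uses $\Delta_k$ in place of $\|p_k\|^2$, as is customary in composite optimization \cite{Bur}. The two quantities agree when $m=1$.

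Second, a step that fails the test is not taken. Some such safeguard is necessary even under (A1)--(A3). Take $m=n=1$, $g_1(\theta)=\theta^4/4$ and $|\theta^0|^2\ge1+2/\sigma$. If failed steps are taken, induction gives $\alpha_k|\theta^k|^2\ge1+2/\sigma$ and $|\theta^{k+1}|\ge2|\theta^k|/\sigma$ for all $k$, so there is no accumulation point.

Let $t_k=\alpha_k$ if step $k$ is accepted, and $t_k=0$ otherwise. If the algorithm stops, we extend the sequence as a constant, with $t_k=0$. Then
\begin{equation}\label{eq:descent}
\theta^{k+1}=\theta^k+t_kp_k,\qquad \varepsilon t_k\Delta_k\le G(\theta^k)-G(\theta^{k+1}),
\end{equation}
and $t_k>0$ implies $\Delta_k>0$.

\subsection{Convergence of the algorithm}

The first lemma follows the proofs of \cite[Lemmas 3.2 and 3.3]{AT}.

\begin{lemma}\label{lem:step}
\begin{itemize}
\item[(i)] $\alpha_k\le\overline\alpha\,\sigma^{s_k}$ for all $k$.
\item[(ii)] If $0<\alpha\le1$ and $2\alpha K(\theta)\|p(\theta)\|\le\delta$, then
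$g_i(\theta)+\alpha\ip{\nabla g_i(\theta)}{p(\theta)}\le G(\theta)-\alpha\Delta(\theta)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The quantity $\alpha_k\sigma^{-s_k}$ starts at $1$ and grows by at most $\eta_k$ at step $k$.

(ii) For $i\in J_\delta(\theta)$, the left side is at most $(1-\alpha)G+\alpha\beta=G-\alpha\Delta$. For the other indices it is at most $G-\delta+\alpha K\|p\|\le G-\alpha K\|p\|\le G-\alpha\Delta$.
\end{proof}

\begin{theorem}\label{thm:nonconvex}
For arbitrary $C^1$ components, every accumulation point of $\{\theta^k\}$ is stationary.
\end{theorem}

\begin{proof}
Suppose that an accumulation point $z$ is not stationary. By separation there is $v$ with $\ip{\nabla g_i(z)}{v}<0$ whenever $g_i(z)=G(z)$. After shortening $v$, we find $c>0$ and a ball $U$ around $z$ on which
\[
\max_i\{g_i(\theta)+\ip{\nabla g_i(\theta)}{v}\}+\tfrac12\|v\|^2\le G(\theta)-c .
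\]
Hence $\Delta\ge c$ on $U$. Let $K_U=\max_UK$. For $\theta^k\in U$, \eqref{eq:descent} gives
\[
\|\theta^{k+1}-\theta^k\|\le K_Ut_k\le\frac{K_U}{\varepsilon c}\big(G(\theta^k)-G(\theta^{k+1})\big).
\]
Since $G(\theta^k)\downarrow G(z)$, summing from an iterate close enough to $z$ shows that the sequence stays in $U$ from then on, and that $\sum_kt_k<\infty$.

By Lemma \ref{lem:step}(ii) and uniform continuity of the gradients on compact sets,
\[
G(\theta+\alpha p(\theta))\le G(\theta)-\alpha\Delta(\theta)+o(\alpha)\qquad(\alpha\downarrow0),
\]
uniformly on $U$. As $\Delta\ge c$, all step-sizes below a fixed positive threshold pass the test on $U$. So $\inf_k\alpha_k>0$. By Lemma \ref{lem:step}(i) only finitely many steps are rejected. Thus $\sum_kt_k=\infty$, a contradiction.
\end{proof}

For a point $z$ with $G(z)\le\inf_kG(\theta^k)$ and a Dini modulus $\omega$, define
\[
e_k=G(\theta^k)-G(z),\qquad Q_k=\sum_iu_k^i\,\ip{\nabla g_i(\theta^k)}{\theta^k-z}_+,
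\]
\begin{equation}\label{eq:D}
D_k=\|\theta^k-z\|+\frac2\varepsilon\Psi(e_k)+\sqrt{\frac{(\overline\alpha+8)e_k}\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:fejer}
Fix $l\ge0$. Suppose that for all $i$ and all $\theta\in\Omega\cap B(z,D_l)$,
\begin{equation}\label{eq:defect}
\ip{\nabla g_i(\theta)}{z-\theta}\le4b_i+\|\theta-z\|\,\psi(b_i),\qquad b_i=(g_i(z)-g_i(\theta))_+ .
\end{equation}
Then $\|\theta^k-z\|\le D_l$ for all $k\ge l$, and $\sum_{k\ge l}t_kQ_k\le D_l^2/2$.
\end{lemma}

\begin{proof}
Write $D=D_l$ and $d_k=\|\theta^k-z\|$. Suppose that $d_k\le D$ and $t_k>0$, so that $e_k>0$. Let $\gamma_i=G(\theta^k)-g_i(\theta^k)$. If $b_i>0$ at $\theta^k$, then $\gamma_i\ge e_k+b_i$, and so $\psi(b_i)\le\psi(\gamma_i)\le\gamma_i\psi(e_k)/e_k$. Hence, for every $i$,
\[
\ip{\nabla g_i(\theta^k)}{z-\theta^k}_+\le\gamma_i\Big(4+D\,\frac{\psi(e_k)}{e_k}\Big).
\]
By \eqref{eq:delta}, both $\sum_iu_k^i\gamma_i$ and $\|p_k\|^2$ are at most $\Delta_k$. Expanding $d_{k+1}^2$ with \eqref{eq:kkt}, and then using \eqref{eq:descent} and the monotonicity of $\psi(s)/s$, we get
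\begin{align*}
d_{k+1}^2-d_k^2+2t_kQ_k&\le t_k\Delta_k\Big(\overline\alpha+8+2D\,\frac{\psi(e_k)}{e_k}\Big)\\
&\le\frac{\overline\alpha+8}\varepsilon(e_k-e_{k+1})+\frac{2D}\varepsilon\big(\Psi(e_k)-\Psi(e_{k+1})\big).
\end{align*}
The resulting inequality is trivial when $t_k=0$. If $d_l,\dots,d_k\le D$, summation gives
\[
d_{k+1}^2+2\sum_{j=l}^kt_jQ_j\le d_l^2+\frac{(\overline\alpha+8)e_l}\varepsilon+\frac{2D}\varepsilon\Psi(e_l)\le D^2 .
\]
Both claims follow by induction.
\end{proof}

\begin{theorem}\label{thm:quasi}
Let the $g_i$ be quasiconvex, and let their gradients have a Dini modulus on each bounded subset of $\Omega$. Then either $\{\theta^k\}$ converges to a stationary point, or $\|\theta^k\|\to\infty$.

If one Dini modulus serves on all of $\Omega$, the second case can occur only when \eqref{MP} has no solution, and in that case $G(\theta^k)\to\inf G$.
\end{theorem}

\begin{proof}
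Let $z$ be an accumulation point, so that $G(\theta^k)\downarrow G(z)$. Take a Dini modulus on the convex set $\Omega\cap B(z,1)$. By Lemma \ref{lem:defect}(i), \eqref{eq:defect} holds on this set. Along a subsequence, $D_l\to0$. Lemma \ref{lem:fejer} then gives $\theta^k\to z$, and $z$ is stationary by Theorem \ref{thm:nonconvex}.

If one modulus serves on $\Omega$, Lemma \ref{lem:fejer} applies with $l=0$ to any $z$ with $G(z)\le\inf_kG(\theta^k)$, and shows that the sequence is bounded. So if $\|\theta^k\|\to\infty$, no such $z$ exists. This is the last assertion.
\end{proof}

\begin{theorem}\label{thm:pseudo}
Let the $g_i$ be pseudoconvex and merely $C^1$. Then either $\{\theta^k\}$ converges to a global minimizer of \eqref{MP}, or $\|\theta^k\|\to\infty$.
\end{theorem}

\begin{proof}
Let $z$ be an accumulation point. By Lemma \ref{lem:defect}(ii), \eqref{eq:defect} holds near $z$ with $\omega=\psi=0$. As in the previous proof, $\theta^k\to z$ and $z$ is stationary. If $G(\xi)<G(z)$ for some $\xi$, then $\ip{\nabla g_i(z)}{\xi-z}<0$ for every $i$ with $g_i(z)=G(z)$. This contradicts stationarity.
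\end{proof}

In both theorems, (A2) excludes the case $\|\theta^k\|\to\infty$.

\subsection{Complexity of the algorithm}

\begin{theorem}\label{thm:rate}
Let the $g_i$ be quasiconvex with $L$-Lipschitz gradients on $\R^n$, and let $z$ solve \eqref{MP}. Put
\[
D=\|\theta^0-z\|+\Big(\frac{8\sqrt L}\varepsilon+\sqrt{\frac{\overline\alpha+8}\varepsilon}\Big)\sqrt{G(\theta^0)-G(z)},\qquad
\underline\alpha=\sigma\min\Big\{1,\frac1L,\frac\delta{2(K(\theta^0)+2LD)^2}\Big\}.
\]
Then for $0<\tau\le D$,
\[
\#\{k:\|p_k\|\ge\tau\}\le\frac{1+2/\varepsilon+6(1+L)^{2/3}}{\underline\alpha}\Big(\frac D\tau\Big)^{7/5}+\frac{\log(\overline\alpha/\underline\alpha)}{\log(1/\sigma)} .
\]
In particular, $\min_{k\le N}\|p_k\|=O(N^{-5/7})$.
\end{theorem}

\begin{proof}
The number $D$ is $D_0$ from \eqref{eq:D} for $\omega(r)=Lr$. By Lemmas \ref{lem:defect}(i) and \ref{lem:fejer}, all iterates lie in $B(z,D)$ and $\sum_kt_kQ_k\le D^2/2$. In particular, $K(\theta^k)\le K(\theta^0)+2LD$. For $\alpha\le\underline\alpha/\sigma$, Lemma \ref{lem:step}(ii) gives
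\[
G(\theta^k+\alpha p_k)\le G(\theta^k)-\alpha\Delta_k+\tfrac12L\alpha^2\|p_k\|^2\le G(\theta^k)-\tfrac12\alpha\Delta_k .
\]
Hence $\alpha_k\ge\underline\alpha$ for all $k$. By Lemma \ref{lem:step}(i), the logarithmic term bounds the number of rejected steps. It remains to prove
\begin{equation}\label{eq:time}
\sum_{k:\,\|p_k\|\ge\tau}t_k\le\big(1+2/\varepsilon+6(1+L)^{2/3}\big)(D/\tau)^{7/5}.
\end{equation}
Replacing $g_i$ by $D^{-2}g_i(D\,\cdot)$ and $\delta$ by $\delta/D^2$ divides $\theta^k$ and $p_k$ by $D$, and leaves $L$ and $t_k$ unchanged. So we assume $D=1$ and $\tau\le1$. We cover the indices in \eqref{eq:time} by three groups.

\emph{Group 1: $e_k\le2\tau^{3/5}$.} Since $\varepsilon t_k\tau^2\le e_k-e_{k+1}$, these indices contribute at most $(2/\varepsilon)\tau^{-7/5}$.

\emph{Group 2: $\Delta_k\ge\tau^{7/5}$.} Since $\sum_kt_k\Delta_k\le e_0/\varepsilon\le D^2=1$, these contribute at most $\tau^{-7/5}$.

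\emph{Group 3: all other indices.} Fix such a $k$ and write $Q_k=\chi\tau^{7/5}$. Let
\[
c_i=g_i(\theta^k)-\beta_k,\qquad q_i=\ip{\nabla g_i(\theta^k)}{\theta^k-z},\qquad I=\{i:u_k^i>0,\ c_i>0\}.
\]
For $i\in I$ we have
\[
g_i(\theta^k)-g_i(z)\ge\beta_k-G(z)=e_k-\Delta_k\ge\tau^{3/5},
\]
so $q_i\ge0$. Moreover, $\sum_Iu_k^iq_i\le Q_k$, and $\sum_Iu_k^ic_i\ge\|p_k\|^2$ by \eqref{eq:delta}. Therefore some $i\in I$ satisfies $q_i\le c_iQ_k/\|p_k\|^2$.

For this $i$ we have $c_i\le\Delta_k\le\tau^{7/5}$. By \eqref{eq:kkt} we also have $0<c_i=-\ip{\nabla g_i(\theta^k)}{p_k}\le\|\nabla g_i(\theta^k)\|\,\|p_k\|$. These two bounds give
\[
q_i\le\chi\tau^{4/5},\qquad \frac{q_i}{\|\nabla g_i(\theta^k)\|}\le\chi\tau^{2/5}.
\]
Apply Lemma \ref{lem:gap} to $g_i$ and divide by $\tau^{3/5}$:
\[
1\le\chi+3\sqrt L\,\chi+21L\chi^{3/2}.
\]
If $\chi\le\frac1{12}(1+L)^{-2/3}$, the right side would be at most $\frac1{12}+\frac14+21\cdot12^{-3/2}<1$. Hence $Q_k\ge\frac1{12}(1+L)^{-2/3}\tau^{7/5}$. As $\sum_kt_kQ_k\le\frac12$, this group contributes at most $6(1+L)^{2/3}\tau^{-7/5}$. This proves \eqref{eq:time}.
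\end{proof}

\begin{corollary}\label{cor:little}
Let the $g_i$ be quasiconvex, with gradients Lipschitz on bounded subsets of $\Omega$, and let $\{\theta^k\}$ have an accumulation point. (The last two conditions follow from (A2) and (A3).) Then $\#\{k:\|p_k\|\ge\tau\}=o(\tau^{-7/5})$ as $\tau\downarrow0$.
\end{corollary}

\begin{proof}
We may assume that the algorithm does not stop. By Theorem \ref{thm:quasi} the iterates converge to a stationary point $z$, and $z\ne\theta^l$ for all $l$. So $G(z)<G(\theta^0)$, the point $z$ is interior to $\Omega$, and the gradients are Lipschitz on a ball around $z$. As above, sufficiently small step-sizes pass the test near $z$. Hence $\inf_k\alpha_k>0$, and only finitely many steps are rejected.

The proof of \eqref{eq:time} needs only $G(z)\le\inf_kG(\theta^k)$ and a Lipschitz constant on $B(z,7D)$. For large $l$ it therefore applies to the tail $k\ge l$, with $D=D_l$. This gives
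\[
\limsup_{\tau\downarrow0}\ \tau^{7/5}\,\#\{k:\|p_k\|\ge\tau\}\le CD_l^{7/5}
\]
with $C$ independent of $l$. Finally, $D_l\to0$.
\end{proof}

\begin{remark}\label{rem:original}
Suppose the gradients are locally Lipschitz. Consider a bounded run of the unmodified algorithm of \cite{AT} in which $\alpha_k\le1$ for large $k$. By Lemma \ref{lem:step} its step-sizes stay away from $0$ and its test fails only finitely often, so $p_k\to0$. For large $k$, Lemma \ref{lem:step}(ii) and that test give
\[
\alpha_k\Delta_k\le G(\theta^k)-G(\theta^{k+1})+\tfrac12L\alpha_k\|p_k\|^2\le\Big(1+\frac L{2\varepsilon}\Big)\big(G(\theta^k)-G(\theta^{k+1})\big),
\]
where $L$ is a Lipschitz constant on a ball containing the run. Thus a tail of the run satisfies \eqref{eq:descent} with a smaller $\varepsilon$. The conclusions of Theorems \ref{thm:nonconvex}, \ref{thm:quasi}, \ref{thm:pseudo} and Corollary \ref{cor:little} hold for it, by the same proofs.
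\end{remark}

\section{Multiobjective Optimization Problem}
\subsection{Tchebycheff Scalarization}

Consider
\begin{equation}\label{MOP}\tag{MOP}
\min_{\theta\in\R^n}\ \big(g_1(\theta),\dots,g_m(\theta)\big).
\end{equation}
A point is \emph{weakly efficient} if no other point is strictly better in every objective. Let $\pi(\theta)$ be the distance from $0$ to the convex hull of $\nabla g_1(\theta),\dots,\nabla g_m(\theta)$. The point $\theta$ is \emph{Pareto critical} if $\pi(\theta)=0$.

The reference-based scheme of \cite{AT} fixes $v\in\R^m$ and, for each reference vector $\hat d$ with positive entries, solves \eqref{MP} with the components $\tilde g_i=(g_i-v_i)/\hat d_i$.

\subsection{Convergence of the algorithm}

\begin{theorem}
Let $\{\theta^k\}$ be generated by Algorithm \ref{alg} for the components $\tilde g_i$.
\begin{enumerate}
\item Every accumulation point is Pareto critical for \eqref{MOP}.
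\item If the $g_i$ are quasiconvex, their gradients have Dini moduli on bounded sets, and an accumulation point exists, then $\{\theta^k\}$ converges to a Pareto critical point.
\item If the $g_i$ are pseudoconvex and an accumulation point exists, then $\{\theta^k\}$ converges to a weakly efficient point.
\item If the $g_i$ are quasiconvex with Lipschitz gradients and $\max_i\tilde g_i$ attains its minimum, then $\pi(\theta^k)<\tau$ for all but $O(\tau^{-7/5})$ indices $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Passing from $g_i$ to $\tilde g_i$ preserves all the hypotheses. By \eqref{eq:kkt}, $-p(\theta)$ is a combination of the $\nabla g_i(\theta)$ with nonnegative weights $u^i/\hat d_i$, whose sum is at least $1/\max_i\hat d_i$. Hence $\pi(\theta)\le\|p(\theta)\|\max_i\hat d_i$. Also, every minimizer of $\max_i\tilde g_i$ is weakly efficient. The four statements now follow from Theorems \ref{thm:nonconvex}, \ref{thm:quasi}, \ref{thm:pseudo} and \ref{thm:rate}.
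\end{proof}

\section{Worst-Case Examples}

Fix any parameters $\varepsilon,\sigma,\delta,\{\eta_k\}$. In both examples every step considered is accepted, so the step-sizes are known in advance and lie in $[1,\overline\alpha]$. Since $\|p_k\|^2\le\Delta_k$, these steps also pass the test of \cite{AT}. Both examples therefore apply to the unmodified algorithm as well.

\subsection{The Dini condition is necessary}

\begin{theorem}\label{thm:dini}
Let $\omega$ be a modulus that is not Dini. There are quasiconvex $g_1,g_2\in C^1(\R^2)$, whose gradients have a constant multiple of $\omega$ as a modulus on $\R^2$, and a starting point satisfying (A1) and (A2), such that the accumulation points of Algorithm \ref{alg} form the segment $\{0\}\times[-1,1]$.
\end{theorem}

\begin{proof}
The function $g_1$ will pull the iterates towards the segment, while $g_2$ pushes them along it.

\emph{Step 1: blocks.} Let $\Phi(0)=0$ and $\Phi'(s)=(1-|s-2|)_+$. For a nonempty closed convex set $C$, a width $w>0$ and a slope $A\ge0$, the \emph{block} $(C,w,A)$ is the function
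\[
\theta\mapsto Aw\,\Phi(\dist(\theta,C)/w).
\]
It rises from $0$ to $Aw$ across the shell $w<\dist(\cdot,C)<3w$. At distance $2w$ from $C$ its value is $Aw/2$ and its gradient has norm $A$.

The gradient equals $A\,Z((\theta-P_C\theta)/w)$, where $P_C$ is the projection onto $C$ and $Z(v)=\Phi'(\|v\|)v/\|v\|$. The map $Z$ is bounded and Lipschitz, and $I-P_C$ is nonexpansive. So over a distance $d$ the gradient varies by $O(A\min\{1,d/w\})$. If $A=O(\omega(w))$, this is $O(\omega(d))$, because $\omega$ is concave and nondecreasing.

Call a countable family of blocks \emph{nested} if it can be totally ordered so that $C+B(0,3w)\subset C'$ whenever $(C,w,A)$ precedes $(C',w',A')$. Then the shells are disjoint. Suppose also that $\sum Aw<\infty$, that $A\to0$, and that $A=O(\omega(w))$ uniformly. The series of blocks then converges uniformly together with its gradients. At any two points at most two blocks have nonzero gradient, so the gradient of the sum has modulus $O(\omega)$. Every nonempty proper sublevel set of a finite subsum has the form $C+B(0,\rho)$. Hence the finite subsums, and with them the sum, are quasiconvex.

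\emph{Step 2: the iterates.} Since $\omega$ is not Dini, $\omega(w)/w\uparrow\infty$ as $w\downarrow0$. For large $k$ choose $w_k\in(0,1)$ with $\omega(w_k)=k^4w_k$, and put $\omega_k=\omega(w_k)$. Then $w_k\downarrow0$ and $\omega_k\downarrow0$. If $w_k\ge k^{-5}$, then $\omega(k^{-5})\le\omega_k$. Otherwise $\omega(k^{-5})\le1/k$ by concavity. The integral test gives $\sum_k\omega(k^{-5})/k=\infty$, so $\sum_k\omega_k/k=\infty$. Put
\[
\gamma_k=\Big(1+\sum_{j\le k}\frac{\omega_j}j\Big)^{-1},\qquad \ell_k=\frac{\gamma_k\omega_k}k .
\]
By the Abel--Dini theorem on series, $\sum\ell_k=\infty$ and $\sum\gamma_k\ell_k<\infty$. Also $\gamma_k\downarrow0$ and $1/\gamma_k=O(\log k)$, so
\begin{equation}\label{eq:small}
w_k=o(\gamma_k\ell_k),\qquad \omega_kw_k=o(\ell_k^2).
\end{equation}

We number the iterates and step-sizes from a large index $k_0$ instead of $0$. Define $\theta^k=(x_k,y_k)$ by
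\[
x_k=2\sum_{j\ge k}\alpha_j\gamma_j\ell_j,\qquad y_{k_0}=0,\qquad y_{k+1}=y_k+\alpha_k\varsigma_k\ell_k .
\]
Here $\varsigma_k=1$ until $y_k\ge1$, then $\varsigma_k=-1$ until $y_k\le-1$, and so on. Thus $|y_k|\le2$, and the accumulation points form $\{0\}\times[-1,1]$. We have $\theta^{k+1}=\theta^k+\alpha_kp_k$ with $p_k=(-2\gamma_k\ell_k,\varsigma_k\ell_k)$.

\emph{Step 3: the function $g_2$.} Let $T_k=\{(x,y):x-x_k\ge\gamma_k|y-y_k|\}$. The vector $\nu_k=-(1,\varsigma_k\gamma_k)$ is an outer normal of this cone at its vertex $\theta^k$. On $T_k$ we have $x-x_{k+1}-\gamma_{k+1}|y-y_{k+1}|\ge\gamma_k\ell_k$, so $T_k+B(0,\gamma_k\ell_k/2)\subset T_{k+1}$. Put
\[
\Lambda=3\overline\alpha,\qquad C_k=T_k-2w_k\nu_k/\|\nu_k\|,\qquad A_k=\Lambda\omega_k\|\nu_k\| .
\]
By \eqref{eq:small}, the blocks $(C_k,w_k,A_k)$ with $k\ge k_0$ are nested. Let $g_2$ be their sum minus $\sum_{k\ge k_0}A_kw_k$. Then $g_2\le0$. The projection of $\theta^k$ onto $C_k$ is the vertex of $C_k$, at distance $2w_k$. Hence
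\[
\nabla g_2(\theta^k)=\Lambda\omega_k\nu_k,\qquad v_k:=g_2(\theta^k)=-\tfrac12A_kw_k-\sum_{j>k}A_jw_j .
\]
In particular, $v_k\uparrow0$ and $v_{k+1}-v_k=o(\ell_k^2)$.

\emph{Step 4: the function $g_1$.} Define
\[
u_k=\frac1{\Lambda k},\qquad a_k=\frac{\ell_k(\gamma_k^{-1}+2\gamma_k)}{1-u_k},\qquad \Delta_k=2\gamma_k\ell_ka_k,\qquad G_k=v_k+\Lambda k\ell_k^2+\Delta_k .
\]
Then $a_k=O(\omega_k/k)$ and $G_k\to0$, and $\Delta_k=(2+o(1))\ell_k^2$ is nonincreasing. Since $k\ell_k^2=(\gamma_k\omega_k)^2/k$, we have $k\ell_k^2-(k+1)\ell_{k+1}^2\ge\ell_k^2\,k/(k+1)$. For large $k$ it follows that
\begin{equation}\label{eq:Gk}
G_k-G_{k+1}\ge(\Lambda-o(1))\ell_k^2\ge\overline\alpha\Delta_k,\qquad 0<G_k=O(\omega_k\gamma_k\ell_k).
\end{equation}

Let $S=\{0\}\times[-2,2]$ and $w_k'=(x_k-x_{k+1})/5$. Define $a_k'$ by
\[
a_k'w_k'=G_k-G_{k+1}-\tfrac12(a_kw_k+a_{k+1}w_{k+1}).
\]
By \eqref{eq:small} and \eqref{eq:Gk}, $w_k'\ge2w_k$ and $0\le a_k'=O(\omega_k)$. Let $g_1$ be the sum of the nested blocks
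\[
\big(S+B(0,x_k-2w_k),\,w_k,\,a_k\big),\qquad\big(S+B(0,x_{k+1}+w_k'),\,w_k',\,a_k'\big),\qquad k\ge k_0 .
\]
As $\dist(\theta^k,S)=x_k$, we get $\nabla g_1(\theta^k)=(a_k,0)$, and $g_1(\theta^k)=G_k$ by telescoping. Step 1 applies to both $g_1$ and $g_2$. Moreover, $G=g_1\ge0$ vanishes on $S$, and $\Omega=S+B(0,x_{k_0})$. So (A1) and (A2) hold.

\emph{Step 5: the run.} For $k_0$ large, both indices lie in $J_\delta(\theta^k)$. Direct substitution gives
\[
p_k=-(1-u_k)\nabla g_1(\theta^k)-u_k\nabla g_2(\theta^k),
\]
\[
g_1(\theta^k)+\ip{\nabla g_1(\theta^k)}{p_k}=G_k-\Delta_k=v_k+\Lambda k\ell_k^2=g_2(\theta^k)+\ip{\nabla g_2(\theta^k)}{p_k}.
\]
By \eqref{eq:kkt}, $p_k$ solves \eqref{SP} at $\theta^k$, with predicted decrease $\Delta_k$. By \eqref{eq:Gk} the step is accepted. So the algorithm generates $\{\theta^k\}$.
\end{proof}

\subsection{The exponent $7/5$ is exact}

\begin{theorem}\label{thm:lower}
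There are an absolute constant $L$ and a constant $c=c(\overline\alpha)>0$ with the following property. For every sufficiently small $\tau>0$ there is an instance of \eqref{MP} with quasiconvex components and $L$-Lipschitz gradients such that
\[
\Omega\subset B(0,4),\qquad G(\theta^0)-\min G\le1,\qquad K(\theta^0)\le4L+1,
\]
and Algorithm \ref{alg} has $\|p_k\|\ge\tau$ for all $k\le c\,\tau^{-7/5}$.
\end{theorem}

For these instances, $D$ and $1/\underline\alpha$ in Theorem \ref{thm:rate} are bounded independently of $\tau$, so the two bounds match. We first construct a function of two variables on which the last term of Lemma \ref{lem:gap} has the right order.

\begin{lemma}\label{lem:F}
There is an absolute constant $C_0>0$ for which the following holds with $H(y)=C_0(\sqrt{1+(y-1)^2}-1)$. Let $\mu\ge1$, $N\ge10$ and $r=N^{-2}$. There is a quasiconvex function $F(x,y)$ on $\R^2$, nondecreasing in $x$ and with $O(\mu)$-Lipschitz gradient, with these properties. Whenever $y\ge1/N$ and $V:=(x/r+H(y))/y$ satisfies $|V|\le1/(4r)$,
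\begin{itemize}
\item[(i)] $F=r^2V^2/(1+V)$ if $V\ge0$ and $\frac12\le y\le\frac32$;
\item[(ii)] $F\le-\frac12r^2\min\{\mu V^2,|V|\}$ if $V\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $\zeta:\R\to[0,1]$ that equals $0$ on $[\frac12,\frac32]$ and $1$ outside $[\frac14,2]$. Let $\chi=\zeta^2$ and
\[
f(V,y)=V-(1-\chi(y))\,\vartheta(V),\qquad
\vartheta(V)=\begin{cases}V/(1+V),&V\ge0,\\ V/(1+\mu|V|),&V\le0.\end{cases}
\]
We have $|\vartheta|\le1$ and $0<\vartheta'\le1$, and $\vartheta'$ is $2\mu$-Lipschitz. The map $f(\cdot,y)$ is an increasing bijection of $\R$, and $|f|\le|V|$. Let $V_\lambda(y)$ be the solution of $f(V,y)=\lambda$.

For $\lambda>0$ this equation reads $V^2+\chi V=\lambda(1+V)$. Since $\lambda\le V$, the number $R=2V+\chi-\lambda$ is at least $V+\chi$. Implicit differentiation in $\chi$ gives
\[
\partial_\chi V=-\frac VR\in[-1,0],\qquad \partial^2_\chi V=-\frac{2\,\partial_\chi V\,(1+\partial_\chi V)}R\in\Big[0,\frac1{2R}\Big].
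\]
As $\chi'^2=4\chi\zeta'^2$, we obtain $|V_\lambda'|\le|\chi'|$ and $|V_\lambda''|\le2\zeta'^2+|\chi''|$. The same bounds hold for $\lambda\le0$, because $V_0=0$ and $V_\lambda=-V_{\mu|\lambda|}/\mu$. We can therefore fix an absolute $C_0$ such that $yV_\lambda(y)-H(y)$ is concave on $[\frac15,3]$ for every $\lambda$.

Fix a smooth convex $E_1$ with $E_1(y)=\frac12$ for $y\le0$ and $E_1(y)=y$ for $y\ge1$. Put $E(y)=E_1(Ny)/N$. Fix a smooth nondecreasing $\Theta$ that is the identity on $[-\frac14,\frac14]$ and is constant on $(-\infty,-\frac12]$ and on $[\frac12,\infty)$. Define
\[
W=1+\frac{x-y+rH(y)}{E(y)},\qquad U=rf(W/r,y),\qquad F=r\,\Theta(U).
\]
Then $F$ is nondecreasing in $x$. For $y\ge1/N$ we have $W=rV$. If also $|V|\le1/(4r)$, then $F=r^2f(V,y)$. This gives (i). It also gives (ii), since $f\le V-\vartheta(V)=-\mu V^2/(1+\mu|V|)$ for $V\le0$.

\emph{Quasiconvexity.} A nonempty proper sublevel set of $F$ has the form $\{U\le u\}$ with $|u|\le\frac12$. This is the set
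\[
x\le\big(rV_{u/r}(y)-1\big)E(y)+y-rH(y).
\]
Outside $[\frac14,2]$ the right side equals $(u-1)E+y-rH$, which is concave. On $[\frac15,3]$ it equals $r(yV_{u/r}-H)$, which is also concave. So the right side is concave on $\R$, and the set is convex.

\emph{Smoothness.} The gradient of $F$ is locally Lipschitz. It vanishes where $|W|\ge\frac34$, because $|U-W|\le r$. We have $E\ge1/(2N)$, $0\le E'\le1$ and $E''=O(N)$. Differentiating $(W-1)E=x-y+rH$ on the region $|W|\le1$ therefore gives $\nabla W=O(N)$ and $\nabla^2W=O(N^2)$. Both are $O(1)$ if in addition $y\ge\frac14$.

The difference $U-W=-r(1-\chi)\vartheta(W/r)$ is supported in $\frac14\le y\le2$. Hence $\nabla U=O(N)$ and $\nabla^2U=O(N^2+\mu/r)$ almost everywhere on $|W|\le1$. As $rN^2=1$, we conclude that $\nabla^2F=O(\mu)$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We prescribe a trajectory and attach one component to each of its points. Fix the absolute constants
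\[
\Lambda=72,\qquad\mu=324\Lambda,\qquad\lambda_0=(36\Lambda)^{-2},\qquad\Gamma=\max\{4C_0,\,160\Lambda\lambda_0^{-2}\}.
\]
Let $N=\lfloor(\overline\alpha\tau)^{-1/5}\rfloor$, which we assume large, and put
\[
h=N^{-5},\qquad r=N^{-2},\qquad P=N^6,\qquad M=\lfloor N^7/(4\Gamma)\rfloor .
\]
Note that $r=h\sqrt P$ and $hr=N^{-7}$. The indices $j,k$ range over $0,\dots,M$. For $j\ne k$ we write
\[
l=|j-k|,\qquad\lambda=l/P\le N,\qquad\hat\lambda=\min\{\lambda,1\}.
\]
All $o(\cdot)$ terms refer to $N\to\infty$ and are uniform in $j,k$.

\emph{Step 1: the iterates.} Let $\bar k=\lfloor k/N\rfloor$ and $\rho_k=1-\Gamma N^{-7}(k+N\bar k)$, so that $\frac12\le\rho_k\le1$. Let $\kappa(i)=(1+i)^{-1/2}e^{-i/P}$. Choose unit vectors $\xi_k,X_k\in\R^{2M+2}$ with
\[
\ip{\xi_j}{\xi_k}=\kappa(|j-k|),\qquad\ip{X_j}{X_k}=c_{jk}:=e^{-h^2(\bar j-\bar k)^2},\qquad\ip{\xi_j}{X_k}=0 .
\]
They exist because both kernels are positive semidefinite. The second is Gaussian, and the first is a positive mixture of kernels $e^{-s|j-k|}$ with $s>0$. Put
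\[
\theta^k=h\sum_{j<k}\xi_j+\rho_kX_k,\qquad z_k=\theta^{k+1}-\theta^k .
\]
The sums $S(l)=\sum_{i=0}^{l-1}\kappa(i)$ satisfy $S(l)\le2\sqrt l$ and $S(\infty)\le1+\sqrt{\pi P}\le2\sqrt P$. Also $S(l)\ge\sqrt l/e$ for $l\le P$. Thus
\begin{equation}\label{eq:S}
\max\Big\{1,\tfrac13\sqrt{P\hat\lambda}\Big\}\le S(l)\le2\sqrt{P\hat\lambda}.
\end{equation}
We get $\|h\sum_{j<k}\xi_j\|^2\le2h^2MS(\infty)\le1$, so $\|\theta^k\|\le2$. If $l\ge2N$, then $h|\bar j-\bar k|\ge\lambda/2$, and hence
\begin{equation}\label{eq:c}
c_{jk}\le e^{-\lambda^2/4}\le\min\{1-\hat\lambda^2/5,\ 1/\lambda\}\qquad(l\ge2N).
\end{equation}

Call $k<M$ \emph{turning} if $N$ divides $k+1$, and \emph{ordinary} otherwise. Then
\[
z_k=\begin{cases}h\xi_k-\Gamma N^{-7}X_k,&k\text{ ordinary},\\
h\xi_k+\rho_{k+1}(X_{k+1}-X_k)-\Gamma(N+1)N^{-7}X_k,&k\text{ turning}.\end{cases}
\]
Since $\|X_{k+1}-X_k\|\le\sqrt2\,h$, we have $h\le\|z_k\|\le2h$.

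\emph{Step 2: the components.} Let $g_k=\varphi_k-\Lambda h^2k$ for $0\le k\le M$, where $\varphi_k$ is defined as follows.

For ordinary $k$, let $v_k>0$ solve $1-(1+v_k)^{-2}=1/(\alpha_k\sqrt P)$. Then $v_k\le\frac23P^{-1/2}$. With $F$ from Lemma \ref{lem:F}, put $\varphi_k=F(x_k,y_k)$, where
\[
y_k(\theta)=\frac1N+\Big(1-\frac1N\Big)\frac{\ip{X_k}{\theta}}{\rho_k},\qquad x_k(\theta)=rv_k\,y_k(\theta)-\frac{\ip{z_k}{\theta-\theta^k}}h .
\]
The variable $V$ of that lemma becomes
\begin{equation}\label{eq:V}
V=v_k-\frac1{y_k}\Big(\frac{\ip{z_k}{\theta-\theta^k}}{hr}-H(y_k)\Big).
\end{equation}

For turning $k$, put
\[
\varphi_k(\theta)=\phi\Big(\frac h{2\alpha_k}-\frac{\ip{z_k}{\theta-\theta^k}}h\Big),\qquad
\phi(x)=\begin{cases}-\mu x^2,&x\le0,\\ 2\int_0^x(h-|s-h|)_+\,ds,&x\ge0.\end{cases}
\]
Finally, let $\varphi_M(\theta)=(\|\theta\|-3)_+^2$, which vanishes near every $\theta^j$.

The function $\phi$ is nondecreasing, and the affine maps above have gradients of norm at most $3$. So all $\varphi_k$ are quasiconvex, and their gradients are Lipschitz with an absolute constant $L$. Using $y_k(\theta^k)=1$, $H(1)=H'(1)=0$ and Lemma \ref{lem:F}(i) in the ordinary case, we find
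\begin{equation}\label{eq:base}
0\le\varphi_k(\theta^k)\le h^2,\qquad\nabla\varphi_k(\theta^k)=-z_k/\alpha_k\qquad(k<M).
\end{equation}

\emph{Step 3: values at the other iterates.} We claim that
\begin{equation}\label{eq:claim}
\varphi_k(\theta^j)\le-2\Lambda h^2l\quad\text{if }j>k,\qquad\qquad\varphi_k(\theta^j)\le36h^2l\quad\text{if }j<k .
\end{equation}
This is clear for $k=M$. Put $w=1-\rho_jc_{jk}/\rho_k\in[-1,1]$. For $j>k$ we have $w\ge1-c_{jk}\ge0$. Note also that $h^2l=r^2\lambda$.

\emph{Turning $k$.} The case $j<k$ follows from $\phi\le2h^2$. For $j>k$,
\[
\ip{X_{k+1}-X_k}{\rho_jX_j-\rho_kX_k}=\rho_j(c_{j,k+1}-c_{jk})+\rho_k(1-c_{k,k+1})\ge0 .
\]
So $\ip{z_k}{\theta^j-\theta^k}\ge h^2S(l)+\Gamma N^{-6}\rho_kw$, and the argument of $\phi$ is at most $-hS(l)/2-\Gamma w/(2N)$. This is at most $-h\sqrt l/6$. Indeed, use \eqref{eq:S} if $l\le P$, and use $w\ge\frac15$ and $h\sqrt l\le N^{-3/2}$ if $l\ge P$. Hence $\varphi_k(\theta^j)\le-9\Lambda h^2l$.

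\emph{Ordinary $k$.} At $\theta^j$ we have $y:=y_k(\theta^j)=1-(1-1/N)w\ge1/N$, and \eqref{eq:V} reads
\[
V=v_k-\frac{\Sigma/\sqrt P+\Gamma\rho_kw-H(y)}y .
\]
Here $\Sigma=S(l)$ if $j>k$, and $\Sigma=-\sum_{i=1}^l\kappa(i)\ge-S(l)$ if $j<k$. Since $0\le H(y)\le C_0|w|$, we have $|V|=O(N)\le1/(4r)$, so Lemma \ref{lem:F} applies. Moreover, $\Gamma\rho_kw-H(y)\ge\Gamma w/4$ when $w\ge0$.

Let $j>k$. Then $y\le1$, and $S(l)-\frac23\ge S(l)/3$. So \eqref{eq:S} gives
\[
-V\ge\frac{\sqrt{\hat\lambda}}9+\frac{\Gamma w}{4y}.
\]
If $\lambda\le\lambda_0$, the first term is at least $4\Lambda\lambda$. If $\lambda\ge\lambda_0$, then $l\ge2N$, and \eqref{eq:c} gives $w\ge\lambda_0^2/5$ and $y\le1/N+c_{jk}\le2/\lambda$. The second term is then at least $\Gamma\lambda_0^2\lambda/40\ge4\Lambda\lambda$. Thus $|V|\ge4\Lambda\lambda$ in both cases. We also have $\mu V^2\ge4\Lambda\lambda$: this follows from $V^2\ge\lambda/81$ if $\lambda\le1$, and from $\mu V^2\ge|V|$ if $\lambda\ge1$. Lemma \ref{lem:F}(ii) now gives the first part of \eqref{eq:claim}.

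Let $j<k$. By Lemma \ref{lem:F}(ii) we may assume $V>0$. Since $\hat\lambda\ge1/P$, we have $v_k\le\frac23\sqrt{\hat\lambda}$.
\begin{itemize}
\item If $w\ge0$, then $0<yV\le3\sqrt{\hat\lambda}-\Gamma w/4$. So $w\le\frac12$, $\frac12\le y\le1$ and $V\le6\sqrt{\hat\lambda}$.
\item If $w<0$, then $c_{jk}>\frac12$, so $\lambda\le2$ by \eqref{eq:c}. Hence $|w|\le\rho_j/\rho_k-1\le2\Gamma N^{-7}(2l+N)=o(\sqrt{\hat\lambda})$. So $1\le y\le\frac32$ and $V\le3\sqrt{\hat\lambda}$.
\end{itemize}
In both cases Lemma \ref{lem:F}(i) gives $\varphi_k(\theta^j)\le36r^2\lambda$. This proves \eqref{eq:claim}.

Since $\Lambda=72$, \eqref{eq:claim} implies
\begin{equation}\label{eq:slack}
g_k(\theta^j)\le-\Lambda h^2j-36h^2l\qquad(k\ne j).
\end{equation}
Together with \eqref{eq:base}, this shows that $G(\theta^j)=g_j(\theta^j)\in[-\Lambda h^2j,\,-\Lambda h^2j+h^2]$.

\emph{Step 4: the subproblems.} Fix $j<M$. We show that $p_j=z_j/\alpha_j=-\nabla g_j(\theta^j)$ and $\beta_j=g_j(\theta^j)-\|p_j\|^2$ solve \eqref{SP} at $\theta^j$. Conditions \eqref{eq:kkt} hold with all weight on the index $j$, so only feasibility has to be checked. We have $\beta_j\ge-\Lambda h^2j-4h^2$. In view of $\alpha_j\ge1$ and \eqref{eq:slack}, it suffices to prove
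\begin{equation}\label{eq:feas}
g_k(\theta^j)+\ip{\nabla g_k(\theta^j)}{z_j}\le-\Lambda h^2j-4h^2\qquad(k\ne j).
\end{equation}
The left side is at most $g_k(\theta^{j+1})+2Lh^2$. So for $l\ge L+2$, \eqref{eq:feas} follows from \eqref{eq:slack} at $\theta^{j+1}$.

Let $1\le l<L+2$. By \eqref{eq:slack} it is enough to show that $\ip{\nabla g_k(\theta^j)}{z_j}\le o(h^2)$. This is trivial for $k=M$. For $k<M$, at most one of $j,k$ is turning, so
\[
\ip{z_k}{z_j}=h^2\kappa(l)+O(hN^{-7})\ge0 .
\]
This settles the case of turning $k$, because $\phi'\ge0$. For ordinary $k$,
\[
\nabla g_k=-\partial_xF\,\frac{z_k}h+(rv_k\,\partial_xF+\partial_yF)\,\nabla y_k .
\]
The first term has a nonpositive inner product with $z_j$. The coefficient of $\nabla y_k$ is $O(1)$-Lipschitz and vanishes at $\theta^k$ by Lemma \ref{lem:F}(i), so it is $O(h)$ at $\theta^j$. Finally,
\[
\ip{X_k}{z_j}=\rho_{j+1}c_{j+1,k}-\rho_jc_{jk}=O(N^{-6})=o(h),
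\]
so $\ip{\nabla y_k}{z_j}=o(h)$. This proves \eqref{eq:feas}.

\emph{Step 5: the run.} For $j<M$ we have
\[
\alpha_j\Delta_j=\|z_j\|^2/\alpha_j\le4h^2\le(\Lambda-1)h^2\le G(\theta^j)-G(\theta^{j+1}).
\]
So these steps are accepted, and the algorithm generates $\theta^0,\dots,\theta^M$. We have $\|p_j\|\ge h/\overline\alpha\ge\tau$ for all $j<M$, and $M>c\,\tau^{-7/5}$ for a suitable $c=c(\overline\alpha)>0$.

Since $G\ge g_M\ge-\Lambda h^2M=G(\theta^M)$, the point $\theta^M$ is a minimizer. Also $G(\theta^0)-\min G\le(\Lambda M+1)h^2\le1$. Thus $\varphi_M\le1$ on $\Omega$, which gives $\Omega\subset B(0,4)$. Finally, \eqref{eq:base} and $\|\theta^k-\theta^0\|\le4$ give $K(\theta^0)\le2h+4L$.
\end{proof}

\section{Conclusion}

For quasiconvex minimax problems, the Dini condition on the gradients is exactly what guarantees convergence of all bounded runs of the safeguarded adaptive method. For pseudoconvex problems no modulus is needed. With Lipschitz gradients, the dimension-free worst-case complexity on quasiconvex problems is $\Theta(\tau^{-7/5})$. The convergence results and the upper bound carry over to the Tchebycheff scalarization of multiobjective problems.

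Our lower bound concerns this method, and it lets both $n$ and $m$ grow as $\tau\downarrow0$. We do not determine the best exponent for a fixed number $m\ge2$ of components, or for arbitrary first-order methods. Nor do our positive results cover the test of \cite{AT} when its step-sizes stay above $1$.

\end{document}
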